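# A SHORT PROOF THAT MORE HEADS CONDITION THE ATTENTION JACOBIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *A Conditioning Lens on Multi-Head Attention* shows that, when head outputs are Gaussian, adding heads brings the condition number of the attention Jacobian down to a limit controlled by their covariance. In the isotropic case it obtains the rate $1+\mathcal O(\sqrt{N/(hd)})$. Its proof combines a Kronecker-product formula for the Jacobian with a quoted theorem on the extreme singular values of random matrices. This note gives a shorter proof that needs neither. The Jacobian is handled by computing one gradient. The random-matrix estimate is proved by applying a product of two Gaussian matrices to one Gaussian vector, which reduces it to the moments of a chi-square variable. The argument retains the dependence on $N$ and the exponentially small failure probability, has explicit constants, and dispenses with two hypotheses.

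## 1 INTRODUCTION

Multi-head attention (Vaswani et al., 2017) concatenates the outputs of $h$ heads of width $d$ on $N$ tokens and applies a linear projection. Anonymous (2027), called *the source paper* below, studies how $h$ affects the Jacobian of this layer. Its Theorem 3.1 assumes that the concatenated output has independent Gaussian columns with covariance $\Sigma$. It bounds the limiting condition number by $\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}$ and gives a rate when $\Sigma$ is isotropic.

The difficulty lies in the rate. For a standard Gaussian $N\times m$ matrix $G$, the law of large numbers gives $GG^\top/m\to I_N$, and summing the variances of the entries gives an error of order $N/\sqrt m$. The theorem requires $\sqrt{N/m}$. For this the source paper cites Vershynin (2018), where the two-sided estimate is obtained from a net on the sphere, a bound on its size, an approximation lemma, Bernstein's inequality and a union bound.

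All five ingredients can be avoided. The matrix $GG^\top-mI_N$ is twice a conditional expectation of $UW^\top$, where $U$ and $W$ are independent standard Gaussian matrices. The moments of $\|UW^\top\|$ are controlled by those of $\|UW^\top x\|$ for a Gaussian vector $x$, and the latter can be written down exactly.

The note makes three contributions:

1. It proves the required random-matrix estimate in three short steps, using Jensen's inequality and chi-square moments.
2. It replaces the block formula for the Jacobian, and the singular-value rules for stacks, products and Kronecker products, with one gradient computation.
3. It obtains an explicit finite-$h$ bound that implies both conclusions of the theorem, without lower bounds on the head Jacobians or the projection.

## 2 RELATED WORK

**Conditioning of attention.** Saratchandran et al. (2025) use known Gaussian singular-value estimates to argue that the concatenated head output has condition number tending to one. The source paper treats the Jacobian and is the closest earlier work. Its underlying idea, that the derivative with respect to the projection dominates when there are many heads, is also the idea used here.

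**Gaussian singular values.** The estimate in Theorem A.2 is classical up to constants. Established approaches use nets (Vershynin, 2018), Gaussian comparison with concentration of measure (Davidson & Szarek, 2001), or bidiagonalization (Silverstein, 1985). Webb & Lynch-Davies (2026) obtain sharp sub-Gaussian bounds with resolvent barriers. None of these results is used below.

**Decoupling and random test vectors.** The first step of Theorem A.2 is standard Gaussian decoupling. Levina & Vershynin (2012) apply it to sample covariances and continue with nets, while van Handel (2017) continues with Gaussian comparison. Estimating a matrix norm from a random vector appears in Dixon (1983), and bounding a supremum by an $L^{2k}$ norm is developed by Barvinok (2002). The fact that a Gaussian matrix product stretches a vector by independent chi factors is also well known; see Hanin & Paouris (2021). What this note adds is the combination of these devices into a short proof.

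## 3 THEORETICAL ANALYSIS

### 3.1 Preliminaries and Notation

**Multi-head attention.** Fix an input $X\in\mathbb R^{N\times D}$. Head $i$ has parameters $Q_i,K_i,V_i\in\mathbb R^{D\times d}$ and output
$$\mathbf A_i=\mathrm{softmax}\big(XQ_iK_i^\top X^\top/\sqrt d\big)\,XV_i .$$
With $m=hd$ and a projection $\mathbf P\in\mathbb R^{m\times D}$, set
$$\mathbf A=[\mathbf A_1,\dots,\mathbf A_h]\in\mathbb R^{N\times m},\qquad \mathbf{MA}=\mathbf A\mathbf P .$$

**Jacobians.** As in the source paper, a Jacobian has one row per parameter and one column per output entry. The head Jacobian $\mathbf J(\mathbf A_i)$ is taken with respect to $(Q_i,K_i,V_i)$. The layer Jacobian $\mathbf J=\mathbf J(\mathbf{MA})\in\mathbb R^{4Dm\times ND}$ is taken with respect to all head parameters and $\mathbf P$. Thus, for $Y\in\mathbb R^{N\times D}$, the vector $\mathbf J\,\mathrm{vec}(Y)$ is the parameter gradient of $\langle Y,\mathbf{MA}\rangle$.

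**Matrix notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A *standard Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries.

**Condition number.** For $m\ge N$ the matrix $\mathbf J$ is tall. Its condition number $\kappa(\mathbf J)=\sigma_{\max}(\mathbf J)/\sigma_{\min}(\mathbf J)$ is then the ratio of the largest to the smallest value of $\|\mathbf J\,\mathrm{vec}(Y)\|$ over $\|Y\|_F=1$.

### 3.2 Main Theoretical Result

**Theorem 3.1.** *Suppose that the $m=hd$ columns of $\mathbf A$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Suppose also that, uniformly in $h$,*
$$\|\mathbf J(\mathbf A_i)\|\le C_2\quad(1\le i\le h),\qquad \|\mathbf P\|\le C_4, \tag{1}$$
*and put $b=C_2C_4$. Let $k\ge N$ be an integer with $\varepsilon:=16\sqrt{k/m}<1$. Then, with probability at least $1-4^{-k}$,*
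$$\kappa(\mathbf J)^2\le\frac{(1+\varepsilon)\lambda_{\max}(\Sigma)+b^2/m}{(1-\varepsilon)\lambda_{\min}(\Sigma)}. \tag{2}$$
*This has two consequences.*

*(i) For fixed $N$, $d$ and $\Sigma$, almost surely,*
$$\limsup_{h\to\infty}\kappa(\mathbf J)\le\sqrt{\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}}. \tag{3}$$

*(ii) If $\Sigma=\sigma^2I_N$ and $\varepsilon\le 1/2$, then, with probability at least $1-4^{-k}$,*
$$1\le\kappa(\mathbf J)\le1+32\sqrt{\frac{k}{hd}}+\frac{b^2}{\sigma^2hd}. \tag{4}$$
*In particular, $\kappa(\mathbf J)=1+\mathcal O(\sqrt{N/(hd)})$ in probability as $hd/N\to\infty$, with a constant depending only on $b/\sigma$ and the confidence level.*

The proof is in Section A.1.

**Remark 3.2 (Hypotheses).** Equation (7) of the source paper prints its singular-value bounds on $\mathbf A_i$. Step 2 of its proof uses them as bounds on $\mathbf J(\mathbf A_i)$, and hypothesis (B1) of its Theorem A.3 states them that way. Condition (1) follows this reading. The literal reading is vacuous, because a nondegenerate Gaussian matrix is unbounded. The source paper also assumes lower bounds $C_1$ and $C_3$, which are not needed here.

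**Remark 3.3 (Probabilities).** The source proof has error of order $\sqrt{N/m}+\tau$ and failure probability $2e^{-c\tau^2m}$. Taking $k=N+\lfloor\tau^2m\rfloor$ recovers this, since then $\varepsilon\le16(\sqrt{N/m}+\tau)$ and $4^{-k}\le4^{-\tau^2m}$. If $N\to\infty$ and $m/N\to\infty$, the choice $k=N$ gives the rate with one fixed constant and probability tending to one. For fixed $N\ge2$, the constant necessarily depends on the confidence level (Section A.2).

**Increasing head dimension.** Bound (2) involves $h$ and $d$ only through their product. The same proof therefore gives (i) and (ii) when $d\to\infty$ with $h$ fixed, provided (1) holds uniformly in $d$.

## 4 LIMITATIONS

The numerical constants are not sharp; Gaussian comparison gives better ones with more machinery. The moment computation uses Gaussianity, whereas the net argument extends to sub-Gaussian columns. The note concerns the theorem alone and does not address the source paper's experiments or the validity of its model during training.

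## 5 CONCLUSION

The conditioning theorem follows from one gradient and one moment computation. The gradient shows that the quadratic form of the Jacobian differs from that of $\mathbf A\mathbf A^\top$ by a bounded amount. The moment computation shows that $\mathbf A\mathbf A^\top$ equals $hd\,\Sigma$ up to a relative error of order $\sqrt{N/(hd)}$.

## A APPENDIX

### A.1 Proof of Results from Section 3

The proof uses one deterministic lemma and one moment bound.

**Lemma A.1.** *Under (1), every $Y\in\mathbb R^{N\times D}$ with $\|Y\|_F=1$ satisfies*
$$\|\mathbf A^\top Y\|_F^2\le\|\mathbf J\,\mathrm{vec}(Y)\|^2\le\|\mathbf A^\top Y\|_F^2+b^2 .$$

*Proof.* Split $Y\mathbf P^\top=[Z_1,\dots,Z_h]$ into blocks of width $d$, so that $\langle Y,\mathbf A\mathbf P\rangle=\sum_i\langle Z_i,\mathbf A_i\rangle$. The gradient of this function is $\mathbf A^\top Y$ with respect to $\mathbf P$, and $\mathbf J(\mathbf A_i)\mathrm{vec}(Z_i)$ with respect to the parameters of head $i$. Hence
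$$\|\mathbf J\,\mathrm{vec}(Y)\|^2=\|\mathbf A^\top Y\|_F^2+\sum_i\|\mathbf J(\mathbf A_i)\mathrm{vec}(Z_i)\|^2 .$$
The last sum lies between $0$ and $C_2^2\|Y\mathbf P^\top\|_F^2\le b^2$. □

**Theorem A.2.** *If $G$ is a standard Gaussian $N\times m$ matrix and $k$ is an integer with $N\le k\le m$, then*
$$\mathbb E\|GG^\top-mI_N\|^{2k}\le(64km)^k .$$

*Proof.* Let $\mu_n=n(n+2)\cdots(n+2k-2)$, the $k$-th moment of a chi-square variable with $n$ degrees of freedom. Let $\Gamma$ be a standard Gaussian matrix with $n$ rows, independent of a vector $v$. Given $v$, the vector $\Gamma v$ has law $\mathcal N(0,\|v\|^2I_n)$, so
$$\mathbb E\|\Gamma v\|^{2k}=\mu_n\,\mathbb E\|v\|^{2k}. \tag{5}$$

**Step 1: Pass to a product.** Let $G'$ be an independent copy of $G$. Then $U=(G+G')/\sqrt2$ and $W=(G-G')/\sqrt2$ are independent standard Gaussian matrices. Since $\mathbb EG'=0$ and $\mathbb EG'G'^\top=mI_N$, we have $GG^\top-mI_N=2\,\mathbb E[UW^\top\mid G]$. Jensen's inequality gives
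$$\mathbb E\|GG^\top-mI_N\|^{2k}\le4^k\,\mathbb E\|UW^\top\|^{2k}. \tag{6}$$

**Step 2: Test on one vector.** Let $x\in\mathbb R^N$ be standard Gaussian and independent of $U,W$. If a fixed $N\times N$ matrix $M$ has unit top right singular vector $u$, then $\|Mx\|\ge\|M\|\,|u^\top x|$. As $u^\top x\sim\mathcal N(0,1)$, this gives $\mathbb E\|Mx\|^{2k}\ge\mu_1\|M\|^{2k}$. Apply this conditionally to $M=UW^\top$, and use (5) twice:
$$\mu_1\,\mathbb E\|UW^\top\|^{2k}\le\mathbb E\|UW^\top x\|^{2k}=\mu_N\,\mathbb E\|W^\top x\|^{2k}=\mu_N\,\mu_m\,\mu_N . \tag{7}$$

**Step 3: Bound the factors.** The arithmetic–geometric mean inequality gives $\mu_n\le(n+k)^k$, so $\mu_N\le(2k)^k$ and $\mu_m\le(2m)^k$. Also,
$$\frac{\mu_N}{\mu_1}=\prod_{j=0}^{k-1}\frac{N+2j}{1+2j}\le\prod_{j=0}^{k-1}\frac{N+j}{1+j}=\binom{N+k-1}{k}\le4^k .$$
By (6) and (7), the moment is at most $4^k\cdot4^k(2m)^k(2k)^k=(64km)^k$. □

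*Proof of Theorem 3.1.*

**Step 1: The finite bound.** Write $\mathbf A=\Sigma^{1/2}G$ with $G$ standard Gaussian. The condition $\varepsilon<1$ implies $k\le m$. Theorem A.2 and Markov's inequality give
$$\Pr\big(\|GG^\top-mI_N\|>\varepsilon m\big)\le\Big(\frac{64km}{\varepsilon^2m^2}\Big)^k=4^{-k}.$$
Outside this event, $(1-\varepsilon)m\Sigma\preceq\mathbf A\mathbf A^\top\preceq(1+\varepsilon)m\Sigma$. By Lemma A.1, every $Y$ with $\|Y\|_F=1$ then satisfies
$$(1-\varepsilon)m\lambda_{\min}(\Sigma)\le\|\mathbf J\,\mathrm{vec}(Y)\|^2\le(1+\varepsilon)m\lambda_{\max}(\Sigma)+b^2 .$$
Taking the ratio proves (2).

**Step 2: The limit.** Choose $k=N+\lfloor\sqrt m\rfloor$. Then $\varepsilon\to0$ and $\sum_h4^{-k}<\infty$. By the Borel–Cantelli lemma, (2) almost surely holds for all large $h$, whatever the dependence between layers of different sizes. This proves (3).

**Step 3: The isotropic rate.** Put $\beta=b^2/(\sigma^2m)$. For $\varepsilon\le1/2$, bound (2) gives
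$$\kappa(\mathbf J)^2\le1+\frac{2\varepsilon+\beta}{1-\varepsilon}\le1+2(2\varepsilon+\beta)\le(1+2\varepsilon+\beta)^2,$$
which is (4). Finally, take $k=rN$ for any positive integer $r$. Once $m\ge1024\,rN$,
$$\kappa(\mathbf J)\le1+\Big(32\sqrt r+\frac{b^2}{\sigma^2}\Big)\sqrt{\frac N{hd}}$$
with probability at least $1-4^{-rN}$. This is the stated rate. □

### A.2 Discussion of Assumptions in Main Theorem

The two observations below justify the reading of the statement. They are not part of its proof.

**The hypotheses can be met.** Take $D=d=N$ and $X=I_N$, and let $\mathbf P$ have orthonormal columns. Draw $\mathbf A$ with the required Gaussian law. Realize head $i$ by
$$Q_i=K_i=tI_N,\qquad V_i=S_t^{-1}\mathbf A_i,\qquad\text{where } S_t=\mathrm{softmax}(t^2I_N/\sqrt N).$$
As $t\to\infty$, the derivative of the head with respect to $V_i$ tends to the identity. Its derivatives with respect to $Q_i$ and $K_i$ are $\mathcal O(te^{-t^2/\sqrt N})$. Choosing $t$ large, depending on $\mathbf A_i$, puts every singular value of $\mathbf J(\mathbf A_i)$ in $[1/2,2]$. Thus (1) and the source paper's lower bounds are compatible with Gaussian columns.

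**The constant must depend on the confidence level.** Fix $N\ge2$ and $\Sigma=I_N$, and let $g_1,g_2\in\mathbb R^m$ be the first two rows of $\mathbf A$. Apply Lemma A.1 to the two matrices $Y$ whose first column is $(e_1\pm e_2)/\sqrt2$ and whose other columns vanish. This gives
$$\kappa(\mathbf J)^2-1\ge\frac{2g_1^\top g_2-b^2}{\tfrac12\|g_1-g_2\|^2+b^2}.$$
By the central limit theorem and the law of large numbers, $\sqrt m$ times the right side converges in distribution to $\mathcal N(0,4)$. Hence, for every fixed $C$,
$$\liminf_{h\to\infty}\Pr\big(\kappa(\mathbf J)>1+C\sqrt{N/m}\big)>0 .$$
For fixed $N\ge 2$, the $\mathcal O(\cdot)$ in the source theorem must therefore be understood in probability, as in Theorem 3.1(ii).
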